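# OVERLAPPING ONE-PSU-PER-STRATUM SURVEYS WITHOUT LOSING THE INDEPENDENCE OF THE STRATA

Claude

*Autonomous unpublished manuscript*

#### Abstract

Linear programming procedures for retaining primary sampling units (PSUs) in a survey redesign give each new stratum its correct selection probabilities, but generally make the selections in different strata dependent. Procedures that need an independently selected initial sample then cannot be used at the next redesign. This paper asks how much overlap is possible when both designs are one-PSU-per-stratum and the strata of both must be exactly independent. Suppose that each initial stratum shares at most $\delta$ of selection probability with each new stratum. It is shown that the attainable retention probabilities are described by the intersection of two explicit polymatroids, up to a factor that tends to 1 as $\delta\to0$. This gives an asymptotically exact formula for the maximum expected overlap, and a polynomial-time algorithm that attains it asymptotically while preserving independence exactly. In the same limit, every PSU can be retained with probability $1-1/e$ times the smaller of its two selection probabilities. This constant is best possible, and no permanent random number method can guarantee more than $1/2$. With no restriction on $\delta$, a second procedure guarantees $17/32$.

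KEYWORDS: Coupling; Permanent random numbers; Polymatroid intersection; Sample redesign.

## 1. INTRODUCTION

Keyfitz (1951) showed how to change the selection probabilities in a stratum while keeping its sample PSU as often as possible. Causey, Cox and Ernst (1985) allowed the strata to change as well, and obtained the largest expected overlap by solving a transportation problem for each new stratum. These problems become very large when a new stratum draws its PSUs from many initial strata. Ernst and Ikeda (1994) developed a smaller formulation, under the assumption that the initial sample was selected independently from stratum to stratum.

Ernst and Ikeda also point out that overlapping generally destroys this assumption. Selections in two new strata that are conditioned on the same initial sample are correlated. In four of the five Census Bureau redesigns they mention, the initial sample lacked independence, chiefly because it had itself been overlapped, and the procedure of Ernst (1986) had to be used instead. The dependence also changes the variances of the estimates. For a continuing survey, therefore, it is natural to maximize the overlap subject to reproducing the whole new design, including the independence of its strata. This problem does not separate by strata. Its transportation formulation has a row and a column for each possible sample of the entire survey.

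The standard procedure that keeps independence is exponential sampling (Ohlsson 2000; Ernst 2001), which is based on permanent random numbers. It retains a PSU with at least half the smaller of its two selection probabilities. Rottach and Murphy (2009) compare it with linear programming. The closest work on the constrained optimum that we know of is Sun and Li (2026). For equal-sized strata with one equal-probability draw in each, they find the optimum when only one design must have independent strata. When both must, they note that the bound can be applied in each direction, but their construction provides independence for one design only.

This paper gives an asymptotically exact solution of the problem for one-PSU-per-stratum designs with arbitrary probabilities, when the probability shared by any initial stratum and any new stratum is at most a small number $\delta$. This is the situation in which the transportation problems are hardest. A new stratum can retain a PSU from a given set only if the initial sample meets that set. The same is true with the designs interchanged. Our main result is that, as $\delta\to0$, these are the only obstacles. Any retention probabilities satisfying the two resulting families of inequalities can be attained for all PSUs simultaneously, up to a factor tending to 1, in polynomial time and with exact independence. The convergence is uniform in the numbers of PSUs and strata.

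Section 2 reviews the earlier procedures that we build on. Section 3 presents the algorithm, which we call the two-pass procedure, and a second procedure intended for designs in which $\delta$ is not small.

Section 4 contains the main result. It is also shown there that the guarantee of $1/2$ for exponential sampling can be raised to $17/32$ for all one-PSU-per-stratum designs, and to the optimal value $1-1/e$ as $\delta\to0$. No permanent random number method can guarantee more than $1/2$.

Section 5 applies the results to restratification with unchanged probabilities, where independence turns out to cost nothing as $\delta\to0$. It also states what remains open.

## 2. REVIEW OF EARLIER OVERLAP PROCEDURES

We first fix notation. Let $U=\{1,\ldots,n\}$ be the set of PSUs. The letter $u$ denotes an initial stratum and $v$ a new stratum, and $u(i)$, $v(i)$ are the strata containing PSU $i$. A set $u\cap v$ is called a *cell*. For a vector $a$ and $T\subset U$, write $a(T)=\sum_{i\in T}a_i$.

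The initial sample $I$ contains at most one PSU from each $u$. It contains $i$ with probability $p_i$, and its strata are independent. The new design prescribes a sample $N$ of the same kind, with strata $v$ and probabilities $\pi_i$. We allow $p(u)<1$ and $\pi(v)<1$ for convenience. A deficit can always be assigned to a fictitious PSU having probability 0 in the other design. Let

$$m_i=\min\{p_i,\pi_i\}.$$

The probability *shared* by $u$ and $v$ is $m(u\cap v)$.

An overlap procedure selects the new sample conditionally on $I$, with the correct unconditional distribution in each new stratum. It *preserves independence* if the selections in the new strata are also mutually independent. The *retention probability* of $i$ is $P(i\in I\cap N)$, which is at most $m_i$. The *expected overlap* is the sum of the retention probabilities.

The probabilities that the two designs select a PSU from $T$ are

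$$\phi(T)=1-\prod_u\bigl(1-p(T\cap u)\bigr),\qquad \psi(T)=1-\prod_v\bigl(1-\pi(T\cap v)\bigr).\tag{2.1}$$

### 2.1 Keyfitz's Rule

Let $\alpha$ and $\beta$ be distributions on a finite set, and let the input $a$ have distribution $\alpha$. Keyfitz's rule outputs $a$ with probability $\min\{1,\beta_a/\alpha_a\}$. Otherwise it outputs $b$ with probability proportional to $(\beta_b-\alpha_b)^+$. The output has distribution $\beta$, and

$$P(\text{exactly one of the input and the output equals }i)=|\alpha_i-\beta_i|.\tag{2.2}$$

### 2.2 Procedures That Treat Each New Stratum Separately

To see how independence is lost, take initial strata $\{1,2\},\{3,4\}$ and new strata $\{1,3\},\{2,4\}$, with all probabilities $1/2$. In each new stratum it is optimal to keep the initial sample PSU if there is exactly one, and otherwise to toss a coin. The expected overlap is $1.5$. However, the new sample $\{1,4\}$ has probability $3/8$ instead of $1/4$. Table 1 shows that the same overlap is possible with independence, provided that the two strata are treated together.

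Table 1. Conditional Probabilities That Preserve Independence

| Initial sample | $N=\{1,2\}$ | $N=\{1,4\}$ | $N=\{2,3\}$ | $N=\{3,4\}$ |
|:-:|:-:|:-:|:-:|:-:|
| $\{1,3\}$ | 1 | 0 | 0 | 0 |
| $\{1,4\}$ | 0 | 1 | 0 | 0 |
| $\{2,3\}$ | 0 | 0 | 1 | 0 |
| $\{2,4\}$ | 0 | 0 | 0 | 1 |

For a single new stratum, the possibilities are described by results of Edmonds (1970). Let $f$ be a nondecreasing submodular set function with $f(\varnothing)=0$. Its *polymatroid* is $\{z\ge0: z(T)\le f(T)\text{ for all }T\}$. Every vertex arises from an ordered list $i_1,\ldots,i_k$ of distinct elements, by setting

$$z_{i_j}=f(\{i_1,\ldots,i_j\})-f(\{i_1,\ldots,i_{j-1}\})$$

and giving unlisted elements the value 0. Moreover, the maximum of $z(U)$ over the intersection of the polymatroids of $f$ and $g$ is $\min_T\{f(T)+g(U\setminus T)\}$.

If the functions are rational and computable in polynomial time, a linear function can be maximized over this intersection in polynomial time. A rational point of a polymatroid can also be written in polynomial time as a convex combination of at most $n+1$ vertices (Grötschel, Lovász and Schrijver 1988).

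The function $\phi$ is submodular, and for $f=\phi$ the displayed difference is the probability that $i_j$ is the first listed PSU belonging to $I$. Hence, if $z\ge0$ and $z(T)\le\phi(T)$ for all $T\subset v$, there is a random *priority list* $L_v$, independent of $I$, such that

$$P(i\text{ is the first PSU on }L_v\text{ that belongs to }I)=z_i,\qquad i\in v.\tag{2.3}$$

This fact is familiar in auction theory (Border 1991). The constant $1-1/e$ for such one-sided selection appears in the contention resolution scheme of Feige and Vondrák (2010).

### 2.3 Exponential Sampling

Suppose the probabilities in each stratum sum to 1, and give the PSUs independent standard exponential variables $\xi_i$. The initial sample minimizes $\xi_i/p_i$ in each $u$, and the new sample minimizes $\xi_i/\pi_i$ in each $v$. Both samples have independent strata. For $i\in u\cap v$ with $m_i>0$, conditioning on $\xi_i$ gives

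$$P(i\in I\cap N)=\Bigl[\sum_j\max\Bigl\{\frac{p_j}{p_i}1_{j\in u},\ \frac{\pi_j}{\pi_i}1_{j\in v}\Bigr\}\Bigr]^{-1}\ge\frac{m_i}{2}.\tag{2.4}$$

When $p=\pi$, this probability is $p_i/(2-p(u\cap v))$.

## 3. THE ALGORITHM FOR THE TWO-PASS PROCEDURE

The idea is as follows. Priority lists for the new strata extract from $I$ a set $M$ containing at most one PSU from every stratum of either design. Priority lists for the initial strata extract a similar set $\tilde M$ from a correctly distributed new sample. We want these two sets to be nearly equal.

The difficulty is that the distribution of $M$ is tractable one new stratum at a time, while that of $\tilde M$ is tractable one initial stratum at a time. We therefore introduce an intermediate set $K$ whose distribution is tractable in both directions. Keyfitz's rule is then applied repeatedly, first to pass from $M$ to $K$ and then to pass from $K$ to $\tilde M$. Coupling successive conditional distributions in this way is a device used by Marton (1986).

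### 3.1 Target Retention Probabilities

Let $Z$ be the set of vectors $z\ge0$ such that

$$z(T)\le\phi(T)\quad\text{whenever }T\text{ is contained in a new stratum},\tag{3.1}$$

$$z(T)\le\psi(T)\quad\text{whenever }T\text{ is contained in an initial stratum}.\tag{3.2}$$

The procedure uses a *target* $z\in Z$ and a number $\gamma\in(0,1)$, both chosen without reference to $I$, such that

$$z(u)\le1-\gamma,\qquad z(v)\le1-\gamma\qquad\text{for all }u,v.\tag{3.3}$$

Define reduced probabilities

$$p_i'=\min\{p_i,z_i/\gamma\},\qquad \pi_i'=\min\{\pi_i,z_i/\gamma\}.\tag{3.4}$$

Let $I'$ and $N'$ denote samples with these probabilities and with independent strata. PSUs with $z_i=0$ are set aside until the last step of the algorithm.

Appendix A shows that (3.1) and (3.2) remain true for the reduced probabilities. By Section 2.2, there are therefore independent priority lists $L_v$ satisfying (2.3) for $I'$, and independent lists $L_u$ satisfying the analogous relation for $N'$.

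### 3.2 The Scans and the Intermediate Set

Put the initial strata in uniformly random order, and independently do the same for the new strata. Order the PSUs in each cell by their indices. The probabilities in this subsection are conditional on these orders.

A *scan* of $I'$ visits the new strata in order. In stratum $v$ it draws $L_v$ and reads down the list, *rejecting* PSUs outside $I'$, until it finds a PSU in $I'$. That PSU is the *outcome* and is placed in $M$. If there is none, the outcome is $\varnothing$. Thus $P(i\in M)=z_i$.

The *history* before $v$ consists of all earlier lists and outcomes. Let $F_u=1$ if no PSU of $u$ has yet been placed in $M$, and $F_u=0$ otherwise. Let $S_u$ be 1 minus the total of $p'$ over the rejected PSUs of $u$. Put $W_u=F_u/S_u$, with $W_u=0$ when $F_u=0$.

The history imposes a separate condition on each $I'\cap u$. These sets therefore remain independent given the history, and a PSU $i\in v$ belongs to $I'$ with conditional probability $p_i'W_{u(i)}$. If $B_i$ is the set of predecessors of $i$ on $L_v$, the conditional probability of outcome $i$ is

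$$\alpha_i=p_i'W_{u(i)}\,E_{L_v}\Bigl[1_{i\in L_v}\prod_{u\ne u(i)}\bigl(1-p'(B_i\cap u)W_u\bigr)\Bigr].\tag{3.5}$$

A scan of $N'$ is defined in the same way with the designs interchanged. It visits the initial strata, has conditional outcome probabilities $\tilde\alpha_i$, and produces $\tilde M$.

To define $K$, let

$$r_{uv}=1-\sum_{v'<v}z(u\cap v'),\qquad c_{uv}=1-\sum_{u'<u}z(u'\cap v),$$

$$q_i=\min\Bigl\{1,\frac{z_i}{r_{uv}c_{uv}}\Bigr\},\qquad i\in u\cap v.\tag{3.6}$$

Toss independent coins, with probability $q_i$ of heads for PSU $i$. Go through the PSUs in the lexicographic order of $(v(i),u(i),i)$. Place $i$ in $K$ if its coin shows heads and neither of its strata already contains a member of $K$. Greedy selections of this type are used in online matching (Ezra et al. 2020).

The lexicographic order of $(u(i),v(i),i)$ produces *the same set* $K$, because the two orders agree on every pair of PSUs that share a stratum. This is why $K$ is tractable in both directions.

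Let $G_u=1$ if $K$ has no PSU of $u$ in a new stratum before $v$, and $G_u=0$ otherwise. Given the part of $K$ in those earlier strata, the probability that $K\cap v=\{i\}$ is

$$\kappa_i(G)=q_iG_{u(i)}\prod_{j\in v,\ j\text{ before }i}\bigl(1-q_jG_{u(j)}\bigr).\tag{3.7}$$

Interchanging the designs gives the conditional distribution $\tilde\kappa$ of $K\cap u$, given the part of $K$ in the earlier initial strata. In each of $\alpha,\tilde\alpha,\kappa,\tilde\kappa$, the remaining probability belongs to $\varnothing$.

### 3.3 The Two Passes

The coins above serve only to define a distribution. Once the orders have been drawn, the new sample is selected as follows.

1. Obtain $I'$ by keeping each $i\in I$ independently with probability $p_i'/p_i$.

2. *First pass.* For each new stratum $v$ in order, compute $\alpha$ and $\kappa$, and carry out the next step of the scan of $I'$. Apply Keyfitz's rule from $\alpha$ to $\kappa$ to the outcome. The output is $K\cap v$.

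3. *Second pass.* Start with an empty history for a scan of $N'$. For each initial stratum $u$ in order, compute $\tilde\kappa$ and $\tilde\alpha$. Apply Keyfitz's rule from $\tilde\kappa$ to $\tilde\alpha$ to $K\cap u$, and declare the output to be the outcome of the scan at $u$. Draw $L_u$ from its conditional distribution in a scan, given the history and this outcome. Add the list and the outcome to the history.

4. Draw $N'$ from its conditional distribution given the completed history. Thus a new stratum that meets $\tilde M$ takes that PSU. Any other new stratum takes an unrejected PSU $i$ with probability $\pi_i'/S_v$, where $S_v$ is 1 minus the total of $\pi'$ over its rejected PSUs.

5. In each $v$ that is still empty, select $i\in v$ with probability $(\pi_i-\pi_i')/(1-\pi'(v))$. Together with $N'$, these PSUs form $N$.

The draws in Steps 4 and 5 are made independently in the different strata.

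For illustration, take the example of Section 2.2 with $z_i=3/8$, $\gamma=1/4$, and the strata in the order listed there. The priority lists are uniformly random orderings, and $(q_1,q_2,q_3,q_4)=(3/8,3/5,3/5,24/25)$. In the first new stratum $\alpha=\kappa$, so the outcome is left unchanged. If that outcome is $\varnothing$, then in the second new stratum $\alpha_2=\alpha_4=1/2$, $\kappa_2=3/5$ and $\kappa_4=48/125$. The outcome 2 then passes into $K$ with certainty, and the outcome 4 with probability $96/125$.

**Theorem 3.1.** *For any two one-PSU-per-stratum designs and any target $z\in Z$ satisfying (3.3), the two-pass procedure gives exactly the prescribed new selection probabilities and preserves independence. For rational $p,\pi,z,\gamma$, its expected running time is polynomial in the length of the input.*

Proof: See Appendix A.

### 3.4 A Modification of Exponential Sampling for Other Designs

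Our bounds on the overlap of the two-pass procedure require small cells. The following *two-phase procedure* has a guarantee for all one-PSU-per-stratum designs. We describe it as a joint selection of $I$ and $N$. For a given initial sample, it is applied by drawing the random quantities from their conditional distribution given $I$.

For a cell $g$ put $x_g=m(g)$. Let $w$ denote a stratum of either design. Each stratum first selects at most one of its cells.

*Phase 1.* Give each cell $g$ an exponential clock of rate $x_g$, and each stratum $w$ a private clock of rate $1-m(w)$. If the earliest clock of $w$ rings by time $\log2$, then $w$ selects the corresponding cell, or nothing if it is the private clock. Otherwise $w$ is *undecided*. Mark each cell $g$ with probability $2^{-x_g}$. All clocks and marks are independent. A cell is *live* if it is marked and both of its strata are undecided. Let $\ell_w$ be the total of $x_g$ over the live cells of $w$.

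*Phase 2.* Give each live cell an independent unit-rate Poisson process on $(0,1)\times(0,\infty)$. An undecided stratum $w$ *sees* a point $(t,y)$ of one of its live cells $g$ if

$$y\le \frac{x_g}{1-\ell_wt}.\tag{3.8}$$

It selects the cell of the point with smallest $t$ that it sees. If it sees no point, it makes an independent draw, selecting each of its other cells $g$ with probability $x_g/(1-\ell_w)$.

Finally, each selected cell $g$ supplies one PSU, drawn with probabilities $m_i/x_g$. The same draw is used for both designs. An initial stratum $u$ that is still empty selects $i$ with probability $(p_i-m_i)/(1-m(u))$, and an empty new stratum does likewise with $\pi$ in place of $p$.

## 4. RELATIONSHIP BETWEEN THE EXPECTED OVERLAP OF THE NEW PROCEDURES AND THE OPTIMAL OVERLAP

Let $\Omega_O$ be the largest expected overlap over all procedures, and let $\Omega_P$ be the largest over those that preserve independence. Let $\Omega_B=\max_{z\in Z}z(U)$, which can be computed in polynomial time. Throughout, both designs are one-PSU-per-stratum, as in Section 2. We begin with the easy direction.

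**Theorem 4.1.** *The vector of retention probabilities of any procedure that preserves independence belongs to $Z$. Consequently,*

$$\Omega_P\le\Omega_B=\min_{T\subset U}\Bigl\{\sum_v\phi(T\cap v)+\sum_u\psi(u\setminus T)\Bigr\}.\tag{4.1}$$

Proof: If $T\subset v$, then $I\cap N\cap T$ has at most one element, and it is empty unless $I$ meets $T$. Taking expectations gives (3.1). Since $N$ has independent strata, (3.2) follows in the same way. The equality in (4.1) is Edmonds's formula with $f(T)=\sum_v\phi(T\cap v)$ and $g(T)=\sum_u\psi(T\cap u)$. ∎

The next two theorems, which give the converse for small cells, are the main results.

**Theorem 4.2.** *Let $z\in Z$ satisfy (3.3), and suppose that $z(u\cap v)\le\delta$ for every cell. Then the two-pass procedure with target $z$ satisfies*

(a) $\quad P(i\in I\cap N)\ge\bigl(1-8\gamma^{-1}\exp(2\gamma^{-4})\sqrt\delta\,\bigr)z_i$ *for every $i$,*

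(b) $\quad E|I\cap N|\ge\bigl(1-208\gamma^{-6}\sqrt\delta\,\bigr)z(U)$.

Proof: See Appendix B.

**Theorem 4.3.** *Suppose that $m(u\cap v)\le\delta$ for every cell. Each of the following is achieved by the two-pass procedure with a suitable target.*

(a) *Given $\varepsilon\in(0,1)$ and $z\in Z$, every PSU $i$ is retained with probability at least $(1-\varepsilon)z_i$, provided that $\delta$ is below a positive threshold depending only on $\varepsilon$.*

(b) *The expected overlap is at least $(1-4\delta^{1/14})\Omega_B$. Hence*

$$(1-4\delta^{1/14})\,\Omega_B\le\Omega_P\le\Omega_B.\tag{4.2}$$

(c) *Every PSU $i$ is retained with probability at least $(1-1/e-C\sqrt\delta)\,m_i$, where $C$ is an absolute constant.*

Proof: Taking singletons in (3.1) and (3.2) shows that $z_i\le m_i$ for every $z\in Z$. Hence $(1-\gamma)z$ satisfies the hypotheses of Theorem 4.2.

For (a), use this target with $\gamma=\varepsilon/2$.

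For (b), we may assume that $0<4\delta^{1/14}<1$. Let $z$ attain $\Omega_B$, and take a rational $\gamma$ between $3\delta^{1/14}$ and $3.5\delta^{1/14}$. The relative loss is at most

$$\gamma+208\gamma^{-6}\sqrt\delta\le(3.5+208/729)\,\delta^{1/14}<4\delta^{1/14}.$$

For (c), note that $m(T)\le1$ when $T\subset v$, so that

$$\phi(T)\ge1-e^{-m(T)}\ge(1-1/e)\,m(T).$$

The same holds for $\psi$ when $T\subset u$. Thus $(1-1/e)m\in Z$, and Theorem 4.2(a) applies with $\gamma=1/3$. ∎

Part (a) and Theorem 4.1 show that the procedure is also asymptotically optimal when the savings from retention differ among PSUs. One simply maximizes the expected savings over $Z$.

The next theorem needs no condition on the cells.

**Theorem 4.4.** *For any two one-PSU-per-stratum designs, the two-phase procedure preserves independence and retains every PSU $i$ with probability at least $\frac{17}{32}m_i$.*

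Neither this guarantee nor that of Theorem 4.3(c) can be obtained by a better choice of permanent random numbers. By a *permanent random number method* we mean any rule that draws a random element $\omega$ without reference to the designs, and selects for each design $D$ a sample determined by $D$ and $\omega$.

**Theorem 4.5.** *For all large $k$ and every permanent random number method on $k^2$ PSUs, there are two designs for which the method has expected overlap at most $(1/2+o(1))k$. Each design has $k$ strata of $k$ PSUs, with $p_i=\pi_i=1/k$, and $m(u\cap v)\le k^{-1/2}$ for every cell. The $o(1)$ term does not depend on the method.*

Proof of Theorems 4.4 and 4.5: See Appendix C.

For the designs of Theorem 4.5, the two-pass procedure has expected overlap at least $(1-1/e-o(1))k$, by Theorem 4.3(c).

Two examples show how far the results could be tightened. Since $\Omega_O\le m(U)$, Theorem 4.3(c) implies that $\Omega_P\ge(1-1/e-C\sqrt\delta)\Omega_O$. Now let a single initial stratum consist of $k$ PSUs lying in $k$ different new strata, with $p_i=\pi_i=1/k$. Here $\delta=1/k$. Taking $N=I$ shows that $\Omega_O=m(U)=1$, whereas (3.2) gives $\Omega_P\le1-(1-1/k)^k$. The constant $1-1/e$ is therefore best possible, both in Theorem 4.3(c) and as the limiting worst-case value of $\Omega_P/\Omega_O$.

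The second example, given in Appendix D, is a sequence of designs with $\delta\to0$ in which a vector attaining $\Omega_B$ satisfies (3.3) with $\gamma=1/5$, and yet

$$\Omega_P\le(1-c\sqrt\delta)\,\Omega_B\tag{4.3}$$

for a constant $c>0$. Thus the bound (4.1) is not exact in general. For this fixed $\gamma$, no procedure that preserves independence can improve on the order $\sqrt\delta$ in Theorem 4.2.

## 5. APPLICATION TO RESTRATIFICATION AND REPEATED REDESIGN

Suppose that a survey with $k$ strata is restratified without changing its probabilities, and that the probabilities in every stratum of both designs sum to 1. Suppose also that no cell has probability greater than $\delta$. Inequality (3.1) holds for every overlap procedure, whether or not it preserves independence. Together with (B.5), it gives

$$\Omega_O\le\sum_v\phi(v)\le(1-1/e+\delta/2)k.$$

By Theorem 4.3(c), the two-pass procedure attains at least $(1-1/e-C\sqrt\delta)k$. By (2.4), exponential sampling attains between $k/2$ and $k/(2-\delta)$. Selecting the two samples independently of each other gives $\sum_ip_i^2\le\delta k$. Table 2 shows the limits.

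Table 2. Expected Overlap per Stratum as $\delta\to0$, with Unchanged Probabilities

| Procedure | Preserves independence | Limit |
|:--|:-:|:-:|
| Independent selection | Yes | 0 |
| Exponential sampling | Yes | .500 |
| Two-pass procedure | Yes | .632 |
| Optimal transportation procedure | Not in general | .632 |

In this situation, the whole limiting gap between exponential sampling and linear programming can be recovered without giving up independence.

Since both new procedures reproduce the new design exactly, their output is a valid input for the next redesign. All the theorems therefore apply at every step of a sequence of redesigns whose designs do not depend on the samples drawn. Each step needs only the current sample, the current design and the next design.

The results have three limitations.

- The constants in Theorems 4.2 and 4.3 are far too large to give a numerical guarantee for an actual survey, and we have not tested the procedures on survey data. The exactness in Theorem 3.1 does not depend on these constants.
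- With no restriction on the cells, we have shown only that the best constant in Theorem 4.4 lies between $17/32$ and $1-1/e$.
- Designs with two or more PSUs per stratum, including the application of Ernst and Ikeda, are not covered.

## APPENDIX A: PROOF OF THEOREM 3.1

We first check that (3.1) holds for the reduced probabilities. The argument for (3.2) is the same. Let $\phi'$ be defined by (2.1) with $p'$ in place of $p$, and let $T\subset v$. If $\phi'(T)\ge1-\gamma$, then $z(T)\le\phi'(T)$ by (3.3). Otherwise, for $T'\subset T$ and $i\in T\setminus T'$,

$$\phi'(T'\cup\{i\})-\phi'(T')=p_i'\prod_{u\ne u(i)}\bigl(1-p'(T'\cap u)\bigr)\ge p_i'\bigl(1-\phi'(T)\bigr)\ge\gamma p_i'.$$

The set $T_1=\{i\in T:p_i'=p_i\}$ satisfies $\phi'(T_1)=\phi(T_1)\ge z(T_1)$. Each remaining $i\in T$ has $\gamma p_i'=z_i$. Adding these PSUs to $T_1$ one at a time gives $\phi'(T)\ge z(T)$.

Now fix the orders of the strata. Step 1 gives $I'$ its correct distribution.

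In the first pass, the part of $K$ constructed before $v$ is a function of the history and of auxiliary random numbers independent of $I'$ and the lists. Given that part of $K$ and the history, the next outcome therefore still has distribution $\alpha$. By Keyfitz's rule, $K\cap v$ has conditional distribution $\kappa(G)$. By induction, $K$ has exactly the distribution defined by the coins.

In the second pass, the history constructed before $u$ is a function of the part of $K$ in the earlier initial strata and of auxiliary random numbers independent of $K$. Given that part of $K$ and this history, $K\cap u$ therefore has distribution $\tilde\kappa$. The declared outcome then has conditional distribution $\tilde\alpha$. After $L_u$ is drawn, the list and the outcome have the same joint conditional distribution as in a true scan of $N'$. By induction, the completed history has the distribution of the history of a true scan.

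Step 4 consequently produces a sample $N'$ with probabilities $\pi'$ and independent strata. Step 5 acts independently in the different strata, and raises each probability from $\pi_i'$ to $\pi_i$.

As for the running time, the distributions of the lists can be found in polynomial time, and each is supported on at most $n+1$ lists. The individual terms of the expectation in (3.5) give the joint probabilities of lists and outcomes needed in Step 3. Every probability used is a rational number of polynomial length, obtained directly from the input, the list probabilities and the current history. Such a distribution can be sampled exactly with fair random bits in expected polynomial time. ∎

## APPENDIX B: PROOF OF THEOREM 4.2

Both assertions are trivial if $\delta>\gamma^2$, so assume that $\delta\le\gamma^2$. Put

$$d=\delta/\gamma,\qquad\theta=\gamma^{-3}\sqrt\delta,\qquad\eta=8\gamma^{-2}\theta.$$

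By (3.3) and (3.4), we have $p'(u\cap v)\le d\le1$, $p'(v)\le1/\gamma$, and $r_{uv},c_{uv}\ge\gamma$. In particular,

$$q_i=\frac{z_i}{r_{uv}c_{uv}}\le \frac{z_i}{\gamma^2}\le\frac{\delta}{\gamma^2}\le1.$$

Since $M\subset I$, $\tilde M\subset N$ and $P(i\in M)=z_i$,

$$P(i\in I\cap N)\ge z_i-P(i\in M\triangle K)-P(i\in\tilde M\triangle K),\tag{B.1}$$

where $\triangle$ denotes symmetric difference. We bound the term involving $M$. The argument uses only the distribution of a scan and property (2.2), which is symmetric in the input and the output. By Appendix A, it therefore applies equally to $\tilde M$.

The orders of the strata are fixed until stated otherwise. Consider the moment before the scan reaches $v$, and abbreviate $r_u=r_{uv}$. Note that $EF_u=r_u$.

### B.1 Two Estimates for the Scan

For disjoint sets $B,B'$ and any initial stratum $w$,

$$1-p'(B\cap w)-p'(B'\cap w)\le\bigl(1-p'(B\cap w)\bigr)\bigl(1-p'(B'\cap w)\bigr).\tag{B.2}$$

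Our first estimate is

$$E|W_u-F_u/r_u|\le\gamma\theta/2\qquad\text{whenever }p'(u\cap v)>0.\tag{B.3}$$

To prove it, choose $j\in u\cap v$ with $p_j'>0$. The conditional probability that $j\in I'$, given the history, is $p_j'W_u$. Hence

$$E|W_u-F_u/r_u|=E\bigl[W_u\,|1-S_u/r_u|\bigr]=r_u^{-1}E\bigl[\,|S_u-r_u|\ \big|\ j\in I'\bigr].$$

For $i\in u$ with $v(i)<v$, let $D_i$ be the event that $i$ is listed and that none of its predecessors outside $u$ belongs to $I'$. This family of events is independent of $I'\cap u$, and $z_i=p_i'P(D_i)$. When $j\in I'$, such a PSU $i$ is rejected exactly when $D_i$ occurs. Thus, given $j\in I'$,

$$1-S_u=\sum_{v'<v}Y_{v'},\qquad Y_{v'}=\sum_{i\in u\cap v'}p_i'1_{D_i},$$

and the conditional mean of $S_u$ is $r_u$.

If $i$ and $i'$ lie in different new strata, their lists are independent and their sets of predecessors are disjoint. Multiplying (B.2) over $w\ne u$ and averaging over the lists gives $P(D_i\cap D_{i'})\le P(D_i)P(D_{i'})$. The $Y_{v'}$ therefore have nonpositive covariances. Since $0\le Y_{v'}\le p'(u\cap v')$, the conditional variance of $S_u$ is at most

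$$\tfrac14\sum_{v'}p'(u\cap v')^2\le d/4.$$

The left side of (B.3) is consequently at most $\sqrt d/(2\gamma)\le\gamma\theta/2$.

Our second estimate is that, for any constants $b_u\ge0$,

$$\operatorname{Var}\Bigl(\sum_ub_uF_u/r_u\Bigr)\le\gamma^{-2}\Bigl[\tfrac14\sum_ub_u^2+2d\Bigl(\sum_ub_u\Bigr)^2\Bigr].\tag{B.4}$$

Let $u\ne u'$, and let $i\in u$ and $i'\in u'$ lie in new strata before $v$. If $v(i)=v(i')$, they cannot both belong to $M$. Otherwise, given lists on which both appear, the probability that both belong to $M$ is

$$p_i'p_{i'}'\prod_{w\ne u,u'}\bigl(1-p'(B_i\cap w)-p'(B_{i'}\cap w)\bigr).$$

Apply (B.2) to each factor. The resulting bound differs from the product of the two separate conditional probabilities only by lacking the factors $1-p'(B_i\cap u')$ and $1-p'(B_{i'}\cap u)$. Each of these is at least $1-d$. Averaging over the lists gives

$$(1-d)^2P(i,i'\in M)\le z_iz_{i'}.$$

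Summing over $i$ and $i'$, we obtain $(1-d)^2P(F_u=F_{u'}=0)\le P(F_u=0)P(F_{u'}=0)$. Hence $\operatorname{Cov}(F_u,F_{u'})\le2d$, which proves (B.4).

In particular, if $b_u\le d$ and $\sum_ub_u\le1/\gamma$, the standard deviation in (B.4) is at most $3\theta/2$.

### B.2 Comparison of the Two Conditional Distributions

For numbers in $[0,1]$ we have the elementary inequalities

$$\Bigl|\prod_ja_j-\prod_ja_j'\Bigr|\le\sum_j|a_j-a_j'|,\qquad 0\le e^{-\sum_ja_j}-\prod_j(1-a_j)\le\tfrac12\sum_ja_j^2.\tag{B.5}$$

The last bound is at most $\theta/2$ whenever $a_j\le\delta/\gamma^2$ and $\sum_ja_j\le\gamma^{-2}$.

Fix $i\in v$, and put $t_i=z_iF_{u(i)}/r_{u(i)}$. We show that

$$E|\alpha_i-t_i|\le\eta z_i/2,\qquad E|\kappa_i(F)-t_i|\le\eta z_i/2.\tag{B.6}$$

For the first inequality, fix a list containing $i$. Let $b_u=p'(B_i\cap u)$ for $u\ne u(i)$, and let $b_{u(i)}=0$. Consider in turn

$$\prod_u(1-b_uW_u),\quad\prod_u(1-b_uF_u/r_u),\quad e^{-\sum_ub_uF_u/r_u},\quad e^{-\sum_ub_u},\quad\prod_u(1-b_u).$$

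Here $b_uW_u\le1$, because it is a conditional probability. By (B.3)–(B.5), the expected absolute differences of consecutive terms are at most $\theta/2$, $\theta/2$, $3\theta/2$ and $\theta/2$. Their sum is $3\theta$. Since

$$z_i=p_i'E_{L_v}\Bigl[1_{i\in L_v}\prod_u(1-b_u)\Bigr],$$

it follows from (3.5) and (B.3) that

$$E|\alpha_i-t_i|\le p_i'\,(\gamma\theta/2+3\theta/\gamma)\le4\gamma^{-2}\theta z_i=\eta z_i/2.$$

For the second inequality, let $b_u$ instead be the sum of $z_j/c_{uv}$ over those $j\in u\cap v$ that come before $i$. Again $b_u\le d$ and $\sum_ub_u\le1/\gamma$. Also,

$$\sum_{j\in v,\ j\text{ before }i}q_jF_{u(j)}=\sum_ub_uF_u/r_u.$$

By (B.4) and (B.5), the product in (3.7), evaluated at $F$, differs from $\prod_u(1-b_u)$ by at most $5\theta/2$ in expected absolute value. The latter product telescopes to $c_{u(i)v}(1-b_{u(i)})$, which is within $d\le\theta$ of $c_{u(i)v}$. Since $t_i=q_iF_{u(i)}c_{u(i)v}$,

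$$E|\kappa_i(F)-t_i|\le\tfrac72\theta q_i\le\eta z_i/2.$$

This proves (B.6).

It remains to control the effect of earlier disagreements, which make $G$ differ from $F$. Write $\Delta_i=P(i\in M\triangle K)$. By (2.2) and (B.6),

$$\Delta_i=E|\alpha_i-\kappa_i(G)|\le\eta z_i+E|\kappa_i(F)-\kappa_i(G)|.\tag{B.7}$$

### B.3 Proof of Part (a)

By (3.7) and (B.5),

$$|\kappa_i(F)-\kappa_i(G)|\le q_i\Bigl(|F_{u(i)}-G_{u(i)}|+\sum_{j\in v}q_j|F_{u(j)}-G_{u(j)}|\Bigr).$$

Moreover, $E|F_u-G_u|\le\sum_{k\in u,\ v(k)<v}\Delta_k$. Setting $y_i=\Delta_i/z_i$, we obtain from (B.7)

$$y_i\le\eta+\sum_{k:\,v(k)<v(i)}A_{ik}y_k,\tag{B.8}$$

where

$$A_{ik}=\gamma^{-2}z_k\bigl[1_{u(k)=u(i)}+\gamma^{-2}z(u(k)\cap v(i))\bigr].$$

The matrix $A$ does not depend on the orders of the strata, and its row sums are at most $\lambda=2\gamma^{-4}$.

Iterate (B.8), and then average over the random orders, in the manner of Nguyen and Onak (2008). A sequence $i=k_0,k_1,\ldots,k_s$ contributes $\eta A_{k_0k_1}\cdots A_{k_{s-1}k_s}$ only if $v(k_0)>\cdots>v(k_s)$. This event has probability at most $1/(s+1)!$. The average of $y_i$ is therefore at most

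$$\eta\sum_{s\ge0}\frac{\lambda^s}{(s+1)!}\le\frac{\eta e^\lambda}{\lambda}=4\gamma^{-1}e^\lambda\sqrt\delta.$$

Using this bound for both passes in (B.1) proves (a).

### B.4 Proof of Part (b)

Fix the orders again. We show that disagreements tend to disappear. Before stratum $v$, let

$$J=\{i\in v:F_{u(i)}\ne G_{u(i)}\},\qquad J_0=\{i\in v:F_{u(i)}=G_{u(i)}=1\},$$

and put

$$h_v=\sum_{i\in J}\bigl(\kappa_i(F)+\kappa_i(G)\bigr),\qquad\sigma_v=\sum_{i\in v}\kappa_i(F),\qquad \epsilon_v=\sum_{i\in v}|\alpha_i-\kappa_i(F)|.$$

Then $h_v\le2$, $\sigma_v\le1$, and $E\epsilon_v\le\eta z(v)$ by (B.6).

Let $F^0$ be the coordinatewise minimum of $F$ and $G$. For $i\in J_0$ we have $\kappa_i(F^0)\ge\kappa_i(F)$. The sum of these differences has an interpretation in terms of the coins. Among the PSUs of $v$ with $F_{u(i)}=1$, it is the probability that the first head occurs in $J$ and a later head occurs in $J_0$. By independence of the coins, this is at most $\sigma_v\sum_{i\in J}\kappa_i(F)$, since the probability of any head in $J_0$ is at most $\sigma_v$. The same argument applies to $G$, with the same factor $\sigma_v$. Hence

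$$\sum_{i\in J_0}|\kappa_i(F)-\kappa_i(G)|\le\sigma_vh_v,\qquad\sum_{i\in v}|\kappa_i(F)-\kappa_i(G)|\le2h_v.\tag{B.9}$$

Consider the number of initial strata with $F_u\ne G_u$. While $v$ is processed, the conditional expected number of strata joining this class is at most $\sum_{i\in J_0}|\alpha_i-\kappa_i(G)|$. The conditional expected number leaving it is $\sum_{i\in J}(\alpha_i+\kappa_i(G))$. By (B.9), the conditional expected increase is at most

$$\epsilon_v-(1-\sigma_v)h_v\le\epsilon_v+2\zeta_v-\gamma h_v/2,\qquad\text{where }\zeta_v=(\sigma_v-1+\gamma/2)^+.\tag{B.10}$$

Let $R=\sum_{i\in v}t_i-z(v)$, which has mean 0. By (B.4) with $b_u=z(u\cap v)$, we have $ER^2\le3\delta\gamma^{-3}z(v)$. Now use $z(v)\le1-\gamma$, (B.6), and the inequality $(R-\gamma/2)^+\le R^2/(2\gamma)$. They give

$$E\zeta_v\le\tfrac12\eta z(v)+\frac{ER^2}{2\gamma}\le\eta z(v).$$

The number of disagreeing strata starts at 0 and is never negative. Taking expectations in (B.10) and summing over $v$ therefore gives $\sum_vEh_v\le6\eta z(U)/\gamma$. By (B.7) and (B.9),

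$$E|M\triangle K|\le\eta z(U)+2\sum_vEh_v\le13\eta z(U)/\gamma=104\gamma^{-6}\sqrt\delta\,z(U).$$

Using this bound for both passes and summing (B.1) over $i$ proves (b). ∎

## APPENDIX C: PROOF OF THEOREMS 4.4 AND 4.5

*Proof of Theorem 4.4.* The clocks of a stratum have total rate 1. In Phase 1 it therefore selects its cell $g$ with probability $x_g/2$, and remains undecided with probability $1/2$. Strata of the same design use disjoint sets of clocks.

Given Phase 1, an undecided stratum $w$ sees no point before time $t$ with probability

$$\exp\Bigl(-\int_0^t\frac{\ell_w\,ds}{1-\ell_ws}\Bigr)=1-\ell_wt.$$

By (3.8), it selects each live cell $g$ with probability $\int_0^1x_g\,dt=x_g$. It also selects each of its other cells $g$ with probability $x_g$. Undecided strata of the same design use disjoint sets of Poisson processes, so their selections are conditionally independent. It follows that in each design the strata select cells independently, with probabilities $x_g$. The final draws then give $I$ and $N$ their prescribed distributions.

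It remains to show that a cell $g=u\cap v$, with $x=x_g$, is selected by both of its strata with probability at least $17x/32$. The clocks of $u$ and $v$ together have rate $2-x$. Both strata select $g$ in Phase 1 with probability

$$\int_0^{\log2}xe^{-(2-x)t}\,dt\ge\frac{3x}8.\tag{C.1}$$

The cell is live with probability $2^{-(2-x)}2^{-x}=1/4$.

Condition on a result of Phase 1 in which $g$ is live, and suppose without loss of generality that $\ell_u\ge\ell_v$. Points seen by both strata arrive at rate $\nu(t)=x/(1-\ell_vt)$, which is at least $x/(1-xt)$. The probability that neither stratum sees a point before $t$ is

$$(1-\ell_ut)(1-\ell_vt)\exp\Bigl(\int_0^t\nu(s)\,ds\Bigr)\ge\frac{(1-\ell_ut)(1-\ell_vt)}{1-xt}.$$

For $w=u,v$, put $a_w=(\ell_w-x)/(1-x)\in[0,1]$, with $a_w=0$ if $x=1$. Both strata select $g$ in Phase 2 with conditional probability at least

$$x\int_0^1\frac{1-\ell_ut}{1-xt}\,dt\ge x\Bigl(1-\frac{\max\{a_u,a_v\}}2\Bigr)\ge\frac x2\bigl[1+(1-a_u)(1-a_v)\bigr].\tag{C.2}$$

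Now condition only on $g$ being live. Another cell $f=u\cap v'$ is live if it is marked and the clocks of $v'$ other than that of $f$ all exceed $\log2$. None of these clocks belongs to $u$ or $v$. The conditional probability is therefore $2^{-x_f}2^{-(1-x_f)}=1/2$. Hence $Ea_u\le1/2$, and likewise $Ea_v\le1/2$.

Both $a_u$ and $a_v$ are nondecreasing functions of the remaining clocks and marks, which are independent. Two bounded nondecreasing functions of independent variables have nonnegative covariance (Harris 1960). Thus $E(1-a_u)(1-a_v)\ge1/4$. Combining this with (C.1) and (C.2), the required probability is at least

$$\frac{3x}8+\frac14\cdot\frac x2\cdot\frac54=\frac{17x}{32}.\qquad∎$$

*Proof of Theorem 4.5.* We average over random designs, much as Bavarian et al. (2020) average over random inputs in their lower bound for correlated sampling.

Let $D$ and $D'$ be independent, uniformly random partitions of the $k^2$ PSUs into $k$ strata of size $k$. For fixed $\omega$, let $a_i$ be the probability over $D$ that the method selects $i$. The expected overlap given $\omega$ is $\sum_ia_i^2$. Number the PSUs so that $a_1\ge a_2\ge\cdots$.

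The probability that $i$ shares its stratum with none of $1,\ldots,i-1$ is at most $\rho^{i-1}$, where

$$\rho=1-\frac{k-1}{k^2-1}=\frac k{k+1}.$$

The number of sample PSUs among $1,\ldots,j$ is at most the number of strata that meet this set. Hence $\sum_{i\le j}a_i\le\sum_{i\le j}\rho^{i-1}$ for every $j$. Since the $a_i$ are nonincreasing and nonnegative, summation by parts gives $\sum_ia_i^2\le\sum_ia_i\rho^{i-1}$. By the Cauchy–Schwarz inequality,

$$\sum_ia_i^2\le\frac1{1-\rho^2}=\frac{(k+1)^2}{2k+1}\le\frac k2+1.$$

The expected overlap, averaged over $D$ and $D'$, is therefore at most $k/2+1$.

A given cell has at least $s$ PSUs with probability at most $\binom ksk^{-s}\le1/s!$. Thus all cells have at most $\sqrt k$ PSUs, except with probability at most $k^2/\lceil\sqrt k\rceil!=o(1)$. Since overlaps are nonnegative, some pair of designs with this property has expected overlap at most $(k/2+1)/(1-o(1))$. ∎

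## APPENDIX D: PROOF OF (4.3)

Take $k$ initial strata and $2k$ new strata, with one PSU in every cell. Let $p_i=1/(2k)$ and $\pi_i=b/k$. Let $X$ be the number of new strata that meet $I$, and $Y$ the number of initial strata that meet $N$. Choose $b$ so that these have the same mean,

$$\mu=2k\Bigl[1-\Bigl(1-\frac1{2k}\Bigr)^k\Bigr]=k\Bigl[1-\Bigl(1-\frac bk\Bigr)^{2k}\Bigr].$$

Put $s=e^{-1/2}$ and $s'=2s-1$. As $k\to\infty$,

$$b\to b_0=-\tfrac12\log s'=.773\ldots,\qquad \mu/k\to1-s'=.786\ldots.$$

For large $k$ the new design is therefore valid, and we may take $\delta=1/(2k)$.

The constant vector with total $\mu$ is produced by uniformly random complete priority lists in either direction, so it belongs to $Z$. By (3.1), no vector in $Z$ has a larger total. Hence $\Omega_B=\mu$, and this vector satisfies (3.3) with $\gamma=1/5$ for large $k$.

Under any procedure that preserves independence, $|I\cap N|\le\min\{X,Y\}$, and so

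$$E|I\cap N|\le\mu-\tfrac12E|X-Y|.\tag{D.1}$$

Suppose that each of $j$ independent draws falls in any given one of $l$ disjoint classes with probability $a$. The variance of the number of occupied classes is

$$l(1-a)^j+l(l-1)(1-2a)^j-l^2(1-a)^{2j}.$$

Expanding this expression for $X$ and $Y$ gives

$$\operatorname{Var}(X)/k\to2s(1-s)-s^2=.1094\ldots,$$

$$\operatorname{Var}(Y)/k\to s'(1-s')-2b_0^2s'^2=.1134\ldots.$$

The limits differ. Consequently, for some $c_1>0$, all large $k$ and every joint distribution,

$$E(X-Y)^2\ge\bigl(\sqrt{\operatorname{Var}X}-\sqrt{\operatorname{Var}Y}\bigr)^2\ge c_1k.$$

If a function of $j$ independent variables changes by at most 1 when one variable changes, then it deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/j}$ (McDiarmid 1989). This applies to $X$ and to $Y$, and gives $E(X-Y)^4\le c_2k^2$ for a constant $c_2$. By Hölder's inequality,

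$$E|X-Y|\ge\frac{[E(X-Y)^2]^{3/2}}{[E(X-Y)^4]^{1/2}}\ge c_1^{3/2}c_2^{-1/2}\sqrt k.$$

Since $\mu\le k$ and $\delta=1/(2k)$, (4.3) follows from (D.1). ∎
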